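# An Optimal Fixed Point Kalman Filter and the Complexity of Fixed Point Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fixed point Kalman filter of Choi and Van Roy approximates the fixed point of a Euclidean norm contraction using $K$ basis functions, evaluating the operator at one state per iteration. We ask how much progress one such evaluation can buy. When the contraction factor is $\alpha$ and the fixed point lies in the span of the basis, the answer is a factor $\alpha^{1/K}$. With a gain enlarged by $1/(1-\alpha^2)$ and suitably weighted samples, the filter attains this rate for every basis and every contraction, linear or not. As $K$ grows, no algorithm has a better exponent, even if it chooses states adaptively, revisits them, and has unlimited memory. For Gaussian basis functions, independent samples and exponential forgetting already attain the optimal rate, whereas temporal-difference learning with an exactly orthonormalized basis does not.

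**Key Words:** Contraction mapping, dynamic programming, Kalman filter, query complexity, recursive least-squares, temporal-difference learning.

## 1 Introduction

We study the following question:

> The fixed point of a contraction $F$ is a linear combination of $K$ known functions. How many values $(FJ)(x)$ must be computed in order to find it?

The traditional Kalman filter makes optimal use of its observations. Choi and Van Roy [7] carried its recursion over to fixed point problems, proved convergence, and found experimentally that it outperforms temporal-difference learning (TD) [20]. We show that their recursion, properly tuned, has an optimality property of its own.

### 1.1 Contractions and Basis Functions

Let $S$ be a set of $n$ states, let $\pi$ be a positive probability distribution on $S$, and write $D=\operatorname{diag}(\pi)$ and $\|J\|_D^2=J'DJ$. Fix $\alpha\in(0,1)$. An operator $F$ on $\Re^n$ is an *$\alpha$-contraction* if $\|FJ-F\bar J\|_D\le\alpha\|J-\bar J\|_D$ for all $J,\bar J$. Its fixed point is denoted by $J^*$.

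The basis functions are the linearly independent columns of an $n\times K$ matrix $\Phi$ with rows $\phi(x)'$. We write $\Pi$ for the $D$-orthogonal projection onto their span, and $|\cdot|$ for the ordinary Euclidean norm.

An *evaluation* consists of choosing a state $x$ and a function $J$ and receiving the number $(FJ)(x)$. An algorithm knows $\Phi$, $D$ and $\alpha$, and learns about $F$ only through evaluations. It may be adaptive and randomized, and all other computation is free.

Let $N_K(\epsilon)$ be the least number with the following property. For every $(S,D,\Phi)$ with $K$ basis functions, some algorithm making that many evaluations returns a vector $r$ with
$$\Pr\{\|\Phi r-J^*\|_D\le\epsilon\}\ge 1/2,$$
whenever $F$ is an $\alpha$-contraction with $J^*=\Pi J^*$ and $\|J^*\|_D\le1$.

**Example 1 Optimal Stopping.** *Let $P$ be a transition matrix with invariant distribution $\pi$, and let $G$ be a stopping reward. Then $FQ=\alpha P\max(G,Q)$ is a nonlinear $\alpha$-contraction [21]. An evaluation is a dynamic programming backup at one state.*

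If $n=K$, successive approximations reduce the error by the factor $\alpha$ every $K$ evaluations. It is not clear that this is possible when $n\gg K$. The function $F\Phi r$ need not lie in the span of $\Phi$, even though $J^*$ does. Interpolating it at $K$ states can amplify the component outside the span, while an accurate regression needs additional states.

### 1.2 The Fixed Point Kalman Filter

The filter of [7] observes $y_t=(F\Phi r_t)(x_t)+w_{t+1}$, where $w_{t+1}$ is noise, and sets
$$r_{t+1}=r_t+\gamma_tH_t\phi(x_t)\big(y_t-\phi(x_t)'r_t\big).\tag{1}$$
We use the following instance of this recursion. Starting from $r_0=0$ and $V_0=I$, and given weights $\omega_t>0$, let
$$V_{t+1}=V_t+\omega_t\phi(x_t)\phi(x_t)',\qquad \gamma_tH_t=\frac{\omega_t}{1-\alpha^2}V_{t+1}^{-1}.\tag{2}$$
In [7], the step sizes diminish and $H_t$ converges to $(\Phi'D\Phi)^{-1}$. Our weights grow roughly geometrically, so the gain continues to reflect the most recent samples. Proposition 1 shows that replacing it with the limiting matrix costs a factor in the exponent.

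### 1.3 Earlier Rates and Lower Bounds

Bhandari, Russo and Singal [2] give finite-time bounds for TD, including optimal stopping. Chen, Devraj, Bušić and Meyn [5] study (1) through its asymptotic covariance and propose a gain that minimizes it. That criterion concerns noise, whereas ours concerns the decay of the initial error.

For $n=K$, updating one random coordinate multiplies the mean squared error by at most $1-(1-\alpha^2)/K$; see Combettes and Pesquet [8]. Least-squares TD [4] reads the whole affine map $r\mapsto(F\Phi r)(x)$, which amounts to $K+1$ evaluations per state. Methods that recompute targets at stored states, as in [22], fall within our model when each recomputation is counted.

The closest lower bounds count applications of the *whole* operator.

- Park and Ryu [16] find the exact optimal rate for the fixed point residual among deterministic algorithms.
- Li, Lan and Pananjady [14] treat policy evaluation with $\alpha>1/2$. For methods confined to the span of past temporal differences, they bound the relative squared error after $k$ applications below by $\frac12(2\alpha-1)^{2k}$.
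- Dereziński, Epperly and Meyer [10] bound the matrix–vector complexity of linear systems for randomized algorithms, to within a factor of about four. See also Shamir [18].

These results do not determine the worth of an evaluation at a single state.

### 1.4 Contributions and Organization of the Paper

Our main result is that, for fixed $\alpha$ and small $\epsilon$,
$$\frac{\log(1/\epsilon)}{\log(1/\alpha)}\ \le\ \liminf_{K\to\infty}\frac{N_K(\epsilon)}K\ \le\ \sup_K\frac{N_K(\epsilon)}K\ \le\ \frac{\log(1/\epsilon)}{\log(1/\alpha)}+O\big(\log\log(1/\epsilon)\big).\tag{3}$$
In more detail, we prove:

1. A bound for the filter (1)–(2) that holds for every basis and every $K$, and allows for noise and approximation error (Theorem 1).
2. The same rate with independent samples when the basis is Gaussian (Theorem 2).
3. A matching lower bound for all algorithms (Theorem 3).

Section 2 contains the upper bounds and Section 3 the lower bound. Section 4 discusses limitations. The longest argument is given in the appendix.

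## 2 Convergence Rates

Throughout this section,
$$\lambda=\alpha^{-2},\qquad\kappa=\lambda-1,$$
and $\mathcal F_t$ denotes the information available just before $x_t$ is drawn.

### 2.1 A General Inequality

Our first assumption covers the operator and the noise.

**Assumption 1** *Given $\mathcal F_t$ and $x_t$, the noise $w_{t+1}$ has mean zero and variance at most $\sigma^2$. There are $r^*\in\Re^K$ and $\nu\ge0$ such that, for all $r$,*
$$\|F\Phi r-\Phi r^*\|_D^2+\sigma^2\le\alpha^2\|\Phi r-\Phi r^*\|_D^2+\nu^2 .$$

In the setting of (3), this holds with $\Phi r^*=J^*$ and $\nu=\sigma=0$.

The assumption also covers a fixed point outside the span. Suppose that $F$ is an $\alpha_0$-contraction with $\alpha_0<\alpha$, and take $\Phi r^*=\Pi J^*$. Then
$$\|F\Phi r-\Phi r^*\|_D\le\alpha_0\|\Phi r-\Phi r^*\|_D+2\|J^*-\Pi J^*\|_D.$$
By the Cauchy–Schwarz inequality, the assumption holds with
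$$\nu^2=\sigma^2+\frac{4\|J^*-\Pi J^*\|_D^2}{1-\alpha_0^2/\alpha^2}.$$

The second assumption says that the weights correct for the sampling distribution.

**Assumption 2** *Given $\mathcal F_t$, the state $x_t$ has distribution $\mu_t$, and its weight is $\omega_t=\omega_t(x_t)$. The function $\omega_t(\cdot)$ is $\mathcal F_t$-measurable, and there is a scalar $\bar\omega_t$ such that $\mu_t(x)\omega_t(x)=\bar\omega_t\pi(x)$ whenever $\phi(x)\ne0$.*

We measure progress by $W_t=(r_t-r^*)'V_t(r_t-r^*)$.

**Lemma 1** *Let Assumptions 1 and 2 hold. On the event that*
$$\omega_t(x)\,\phi(x)'V_t^{-1}\phi(x)\le\kappa\quad\text{whenever }\phi(x)\neq0,\tag{4}$$
*we have*
$$E[W_{t+1}\mid\mathcal F_t]\le W_t+\frac{\bar\omega_t\nu^2}{1-\alpha^2}.$$

**Proof:** Write $\phi=\phi(x_t)$ and
$$a=\frac1{1-\alpha^2},\qquad z=\phi'(r_t-r^*),\qquad \Delta=y_t-\phi'r_t,\qquad \ell=\omega_t\phi'V_t^{-1}\phi.$$
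The Sherman–Morrison formula gives $\omega_t\phi'V_{t+1}^{-1}\phi=\ell/(1+\ell)$. By (4), this is at most $\kappa/(1+\kappa)=1/a$. Expanding the square,
$$
\begin{aligned}
W_{t+1}-W_t&=\omega_t\Big(z^2+2az\Delta+a^2\frac{\ell}{1+\ell}\Delta^2\Big)\\
&\le\omega_t(z^2+2az\Delta+a\Delta^2)\\
&=a\omega_t\big((y_t-\phi'r^*)^2-\alpha^2z^2\big).
\end{aligned}
$$
States with $\phi=0$ leave $W_t$ unchanged. Averaging over the other states and the noise bounds the expected increment by
$$a\bar\omega_t\big(\|F\Phi r_t-\Phi r^*\|_D^2+\sigma^2-\alpha^2\|\Phi r_t-\Phi r^*\|_D^2\big),$$
which is at most $a\bar\omega_t\nu^2$. **qed**

The lemma explains the rate. When $\nu=0$, the process $W_t$ is a nonnegative supermartingale, so $r^*$ is likely to remain in an ellipsoid centered at $r_t$ with shape $V_t$. Equality in (4) multiplies $\det V_t$ by $\alpha^{-2}$, and hence the volume of the ellipsoid by $\alpha$. If the ellipsoid stays round, its radius shrinks by $\alpha^{1/K}$ per evaluation.

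Related volume arguments underlie space dilation [19] and bounding-ellipsoid identification [12]. The factor $1/(1-\alpha^2)$ also appears in the potential function analysis of TD by Schapire and Warmuth [17].

### 2.2 Arbitrary Basis Functions

To keep the ellipsoid round, we place a moving barrier below the spectrum of $V_t$. The barrier method is due to Batson, Spielman and Srivastava [1]. Chkifa and Dolbeault [6] use a randomized one-sided version for regression.

Change coordinates so that $\Phi'D\Phi=I$. Fix a number $N\ge1$ of evaluations, and put
$$j=\lceil N/K\rceil,\qquad \theta=\frac1{2(1+\kappa j)},\qquad B_0=1.$$
At time $t$, let $Y_t=(V_t-\theta B_tI)^{-1}$ and
$$\mu_t(x)=\frac{\pi(x)\phi(x)'Y_t\phi(x)}{\operatorname{tr}Y_t},\qquad \omega_t(x)=\frac{\kappa}{\phi(x)'Y_t\phi(x)},\qquad B_{t+1}=B_t+\frac{\kappa}{\operatorname{tr}Y_t}.\tag{5}$$
These quantities do not involve $F$, so the states can be drawn in advance.

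**Theorem 1** *Let Assumption 1 hold, and run the filter (1)–(2) with the sampling rule (5). For each $p\in(0,1)$, with probability at least $1-p$,*
$$\|\Phi r_N-\Phi r^*\|_D^2\le\frac{16(1+\kappa\lceil N/K\rceil)}{p^2}\left(\alpha^{2N/K}\|\Phi r^*\|_D^2+\frac{\nu^2}{\alpha^2(1-\alpha^2)}\right).$$

**Proof:** Let $\bar\omega_t=\kappa/\operatorname{tr}Y_t$. The matrix $Y_0^{-1}=(1-\theta)I$ is positive definite. Suppose that $Y_t$ is positive definite, and set $Z=Y_t^{-1}-\theta\bar\omega_tI$. The eigenvalues of $\theta\bar\omega_tY_t$ are positive and sum to $\theta\kappa<1$. Therefore $Z$ is positive definite and
$$\det Z\ge(1-\theta\kappa)\det Y_t^{-1}.$$
Now $Y_{t+1}^{-1}=Z+\omega_t\phi(x_t)\phi(x_t)'$ is positive definite as well. Since $Z^{-1}\succeq Y_t$,
$$\det Y_{t+1}^{-1}=\big(1+\omega_t\phi(x_t)'Z^{-1}\phi(x_t)\big)\det Z\ge\lambda(1-\theta\kappa)\det Y_t^{-1}.$$
The rule is thus well defined. By the arithmetic–geometric mean inequality, on every sample path,
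$$\frac{\operatorname{tr}V_N}K\ge(\det Y_N^{-1})^{1/K}\ge(1-\theta)(1-\theta\kappa)^j\lambda^{N/K}\ge\frac{\lambda^{N/K}}2.\tag{6}$$

We next show that $B_N$ is likely to be large. Assumption 2 holds, so
$$E[\omega_t|\phi(x_t)|^2\mid\mathcal F_t]=K\bar\omega_t.$$
Hence $\operatorname{tr}V_t/K-B_t$ is a martingale starting at zero. Put $b=p\lambda^{N/K}/4$. If $b\ge1$, let $T$ be the largest $t\le N$ with $B_t\le b$. This is a stopping time, because $B_t$ is increasing and $B_{t+1}$ is $\mathcal F_t$-measurable. Consequently $E[\operatorname{tr}V_T/K]=E[B_T]\le b$. Since $T=N$ when $B_N\le b$, (6) gives
$$\Pr\{B_N\le b\}\le p/2.\tag{7}$$
If $b<1$, (7) is trivial.

Finally, $V_t^{-1}\preceq Y_t$, so (4) always holds. In particular, $\det V_t\le\lambda^t$ and
$$\operatorname{tr}Y_t\ge\operatorname{tr}V_t^{-1}\ge K\lambda^{-t/K}.$$
It follows that
$$\sum_{t<N}\bar\omega_t\le\frac{\kappa}{\log\lambda}\lambda^{N/K}\le\lambda^{1+N/K}.$$
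By Lemma 1 and Markov's inequality, with probability at least $1-p/2$,
$$W_N\le\frac2p\Big(|r^*|^2+\frac{\lambda^{1+N/K}\nu^2}{1-\alpha^2}\Big).$$
Because $V_N\succeq\theta B_NI$, we have $|r_N-r^*|^2\le W_N/(\theta B_N)$. Combining this with (7) proves the theorem. **qed**

### 2.3 Gaussian Basis Functions and Independent Samples

For a typical high-dimensional basis, neither the barrier nor importance sampling is needed. We use the following model, with all limits taken as $K\to\infty$.

**Assumption 3** *The distribution $\pi$ is uniform, the entries of $\Phi$ are independent standard normal variables, $n/K^2\to\infty$, and $(\log n)/K\to0$.*

We need three standard facts.

**(G1)** [3] If $Z$ is Gaussian with covariance at most $s^2I$ and $f$ is 1-Lipschitz, then $\operatorname{Var}f(Z)\le s^2$ and
$$\Pr\{|f(Z)-Ef(Z)|>a\}\le2e^{-a^2/(2s^2)}.$$

**(G2)** [9] For $k\ge K$, all singular values of a $k\times K$ standard Gaussian matrix are within $\sqrt K+a$ of $\sqrt k$, with probability at least $1-2e^{-a^2/2}$.

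**(MP)** [15] Let $X$ be a $K\times t$ standard Gaussian matrix with $t/K\to u>0$. Let $\Lambda$ be deterministic, diagonal, nonnegative and uniformly bounded, with the empirical distribution of its diagonal converging to $H$. Then $K^{-1}\operatorname{tr}(I+X\Lambda X'/K)^{-1}$ converges in probability to the positive root $m$ of
$$m+u\int\frac{sm}{1+sm}\,dH(s)=1.$$

For $h>0$ and $u\ge0$, let $m_h(u)\in(0,1]$ be the root of
$$m+\int_0^u\frac{h\lambda^vm}{1+h\lambda^vm}\,dv=1.\tag{8}$$
The left side is strictly increasing in $m$, so the root is unique and continuous in $u$. The next lemma, valid for any $\lambda>1$, serves both the upper and the lower bound.

**Lemma 2** *Let Assumption 3 hold, and fix $h,\tau,\delta>0$.*

*(a) With probability tending to one, every list $x_0,\dots,x_{t-1}$ of $t\le\tau K$ distinct states satisfies*
$$\left|\frac1K\operatorname{tr}\Big(I+\frac hK\sum_{s<t}\lambda^{s/K}\phi(x_s)\phi(x_s)'\Big)^{-1}-m_h(t/K)\right|\le\delta.$$

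*(b) The number $h\lambda^um_h(u)$ is less than $\lambda-1$ if $h=\log\lambda$, and greater than $\lambda-1$ if $h>\lambda-1$.*

**Proof:** For a fixed list, the normalized trace is $f(X)=K^{-1}\operatorname{tr}(I+XX')^{-1}$, where $X$ has columns $(h\lambda^{s/K}/K)^{1/2}\phi(x_s)$. Along any sequence with $t/K\to u$, its mean tends to $m_h(u)$. This follows from (MP) when $u>0$, and from the bound $\operatorname{rank}X\le t$ when $u=0$. By compactness, the mean is $m_h(t/K)+o(1)$ uniformly in $t\le\tau K$.

We argue for concentration as in [13]. The gradient of $f$ is $-2K^{-1}(I+XX')^{-2}X$, whose Frobenius norm is at most $K^{-1/2}$. As a function of the entries of $\Phi$, the normalized trace is therefore Lipschitz with constant $\sqrt{h\lambda^\tau}/K$. By (G1), a deviation of $\delta/2$ from the mean has probability at most $2e^{-cK^2}$, for some $c>0$. There are at most $(1+\tau K)n^{\tau K}=e^{o(K^2)}$ lists, which proves (a).

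Integrating in (8) gives, with $m=m_h(u)$,
$$1+h\lambda^um=\lambda\,\frac{1+hm}{\lambda^m}.$$
Part (b) follows from $1+m\log\lambda<\lambda^m\le1+(\lambda-1)m$, which holds for $m\in(0,1]$. **qed**

Now draw the states independently from $\pi$, and take $\omega_t=K^{-1}\lambda^{t/K}\log\lambda$. In the notation of (1), this gives a constant step size and exponential forgetting:
$$\gamma_t=\frac{\log\lambda}{(1-\alpha^2)K},\qquad H_t^{-1}=\alpha^{2/K}H_{t-1}^{-1}+\frac{\log\lambda}K\phi(x_t)\phi(x_t)',\qquad H_{-1}=\alpha^{2/K}I.\tag{9}$$

**Theorem 2** *Let Assumption 3 hold, and fix $\tau>0$. There is an event $\mathcal E$, determined by $\Phi$ and the sampled states, whose probability tends to one and for which the following holds. Under Assumption 1, the filter (9) satisfies*
$$E\big[\mathbf 1_{\mathcal E}\|\Phi r_t-\Phi r^*\|_D^2\,\big|\,\Phi\big]\le C\big(\alpha^{2t/K}\|\Phi r^*\|_D^2+\nu^2\big)$$
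*for all $t\le\tau K$. The constant $C$ depends only on $\alpha$, and $F$ and $r^*$ may depend on $\Phi$.*

**Proof:** Let $c=\lambda^{-2}\min(1,(\log\lambda)/8)$. Let $\mathcal E$ be the event that $I/2\preceq\Phi'D\Phi\preceq2I$ and that, for all $t\le\tau K$, both (4) and $V_t\succeq c\lambda^{t/K}I$ hold.

The sampled states are distinct with probability tending to one, and we condition on such a list. The bounds on $\Phi'D\Phi$ follow from (G2). The same fact shows that, with probability tending to one, $\sum\phi(x_s)\phi(x_s)'\succeq(K/8)I$ over every block of $2K$ consecutive samples. This gives the bound on $V_t$ for $t\ge2K$. For smaller $t$, use $V_t\succeq I$.

To verify (4), fix $x$ and $t$. Remove from $V_t$ the term belonging to $x$, if there is one, and call the inverse of the result $A$. Then $A$ is independent of $\phi(x)$, and
$$V_t^{-1}\preceq A\preceq I,\qquad \operatorname{tr}A\le\operatorname{tr}V_t^{-1}+1.$$
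Apply (G1) to $|A^{1/2}\phi(x)|$ and take a union bound over the $e^{o(K)}$ pairs $(x,t)$. With Lemma 2(a), this shows that for any fixed $\delta>0$, with probability tending to one,
$$\frac1K\phi(x)'V_t^{-1}\phi(x)\le m_{\log\lambda}(t/K)+\delta\quad\text{for all }x\text{ and }t\le\tau K.$$
For small $\delta$, Lemma 2(b) and continuity give (4). Thus $\Pr\{\mathcal E\}\to1$.

Let $T$ be the first time at which (4) fails. Since $\sum_{s<t}\omega_s\le\lambda^{t/K}$, Lemma 1 gives
$$E[W_{t\wedge T}\mid\Phi]\le|r^*|^2+\frac{\lambda^{t/K}\nu^2}{1-\alpha^2}.$$
On $\mathcal E$, we have $W_{t\wedge T}=W_t\ge(c/2)\lambda^{t/K}\|\Phi r_t-\Phi r^*\|_D^2$ and $|r^*|^2\le2\|\Phi r^*\|_D^2$. The result follows. **qed**

One interpretation offered in [7] is that the filter improves on TD by orthonormalizing the basis. The next result shows that orthonormalization alone does not give the optimal rate.

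**Proposition 1** *Let Assumption 3 hold. With probability tending to one, there is an $\alpha$-contraction with $J^*=\Pi J^*$ and $\|J^*\|_D=1$ that has the following property. For the noiseless recursion (1) with $r_0=0$, independent samples from $\pi$, $H_t=(\Phi'D\Phi)^{-1}$, and any $\mathcal F_t$-measurable step sizes,*
$$E\big[\|\Phi r_t-J^*\|_D^2\,\big|\,\Phi\big]\ge\Big(1-\frac{1-\alpha^2}{(1-o(1))K}\Big)^t.$$

**Proof:** Choose any $J^*$ of unit norm in the span of $\Phi$, and let $U$ map that span isometrically into its orthogonal complement. Define
$$FJ=J^*+\alpha\big(\alpha I+\sqrt{1-\alpha^2}\,U\big)\Pi(J-J^*).$$
This is an $\alpha$-contraction. With $e_t=\Phi r_t-J^*$ and $g_t=F\Phi r_t-\Phi r_t$, we have
$$-e_t'Dg_t=\|g_t\|_D^2=(1-\alpha^2)\|e_t\|_D^2.$$
Let $k=\min_x\phi(x)'(\Phi'D\Phi)^{-1}\phi(x)$. By (G1) and (G2), $k\ge(1-o(1))K$ with probability tending to one. Finally,
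$$E[\|e_{t+1}\|_D^2\mid\mathcal F_t]\ge\big(1-(1-\alpha^2)(2\gamma_t-k\gamma_t^2)\big)\|e_t\|_D^2,$$
and $2\gamma_t-k\gamma_t^2\le1/k$. **qed**

Per $K$ evaluations, the exponent of the squared error is thus at most $1-\alpha^2$ for orthonormalized TD, against $\log(1/\alpha^2)$ for (9). At $\alpha=1/2$ these are $0.75$ and about $1.39$. Their ratio tends to one as $\alpha\to1$.

## 3 A Lower Bound

We now show that the rate of Theorems 1 and 2 cannot be improved.

**Theorem 3** *Let Assumption 3 hold, and fix $\tau>0$ and $0<\epsilon<\alpha^\tau$. There is a sequence $p_K\to0$ such that, with probability at least $1-p_K$, the basis has the following property. For every algorithm making at most $\tau K$ evaluations, there is an affine $\alpha$-contraction, with $J^*=\Pi J^*$ and $\|J^*\|_D\le1$, on which the algorithm attains error at most $\epsilon$ with probability at most $p_K$.*

The evaluations here are exact. The difficulty comes from a second, hidden set of basis functions, whose contribution acts like noise proportional to the current error. We isolate this in a game.

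Fix any $\kappa>0$ and let $\lambda=1+\kappa$. Draw $r^*\sim N(0,I/K)$ and $\xi(x)\sim N(0,I)$ for $x\in S$, independently of each other and of $\Phi$. Put
$$b(x)=\big(\sqrt\kappa\,\phi(x)-\xi(x)\big)'r^*.$$
A player knows $\Phi$. At each step $s=0,\dots,N-1$, it chooses a state $x_s$ and a vector $r_s$, and is told $b(x_s)$ and $\xi(x_s)'r_s$. It then announces an estimate $\hat r$.

**Lemma 3** *Let Assumption 3 hold, fix $\tau>0$ and $\theta\in(0,1)$, and let $N=\lfloor\tau K\rfloor$. On a set of bases whose probability tends to one,*
$$\Pr\big\{|\hat r-r^*|^2\le\theta\lambda^{-N/K}\,\big|\,\Phi\big\}\to0,$$
*uniformly over those bases and all players.*

The lemma is proved in the appendix.

**Proof of Theorem 3:** Choose $\beta\in(0,\alpha)$ and $\theta\in(0,1)$ with $\epsilon<\theta\beta^\tau$, and consider the game with $\lambda=\beta^{-2}$. Let $\Xi$ have rows $\xi(x)'$, and set $\Psi=\beta\Phi+\sqrt{1-\beta^2}\,\Xi$. Writing $\Pi J=\Phi r$, define
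$$FJ=\sqrt\theta\,\Phi r^*+\beta\Psi\big(r-\sqrt\theta\,r^*\big).$$
This affine operator fixes $J^*=\sqrt\theta\,\Phi r^*$.

Both $\Phi$ and $\Psi$ are standard Gaussian matrices. By (G2), $\Phi'D\Phi$ and $\Psi'D\Psi$ are $I+o(1)$ in operator norm, with probability tending to one. Also $|r^*|\to1$ in probability. Hence, with probability tending to one, $F$ is an $\alpha$-contraction and $\|J^*\|_D\le1$. Call such an $F$ admissible. By Markov's inequality, the conditional probability of admissibility given $\Phi$ is $1-o(1)$ outside a set of bases of vanishing probability.

Direct substitution gives
$$(FJ)(x)=\beta^2\phi(x)'r+\beta\sqrt{1-\beta^2}\,\big(\sqrt\theta\,b(x)+\xi(x)'r\big).$$
A player can therefore simulate each evaluation with one step of the game. If the algorithm returns $r$ with $\|\Phi r-J^*\|_D\le\epsilon$, then for large $K$ the estimate $\hat r=r/\sqrt\theta$ satisfies
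$$|\hat r-r^*|^2\le(1+o(1))\epsilon^2/\theta\le\theta\lambda^{-N/K}.$$
By Lemma 3, the algorithm's probability of success, averaged over admissible operators, is $o(1)$. It is therefore $o(1)$ for at least one of them. **qed**

**Corollary 1** *The inequalities (3) hold.*

**Proof:** Theorem 3 gives $N_K(\epsilon)>\tau K$ for large $K$ whenever $\alpha^\tau>\epsilon$. Theorem 1, with $p=1/2$ and $\nu=0$, gives $N_K(\epsilon)\le jK$ for every positive integer $j$ such that $64(1+\kappa j)\alpha^{2j}\le\epsilon^2$, where $\kappa=\alpha^{-2}-1$. The least such $j$ satisfies the last bound in (3). **qed**

## 4 Conclusion

To leading order, finding a fixed point in the span of $K$ basis functions takes as many evaluations as successive approximations use on a problem with $K$ states. The fixed point Kalman filter achieves this while using each observation once. Storing samples, revisiting states, and selecting states by their observed errors cannot improve the worst-case exponent.

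The optimality statement has limits. It counts evaluations, and does not charge for orthonormalizing the basis or for the sampling rule (5). It concerns the decay of the initial error, and we do not claim that the terms in $\nu^2$ are optimal. The lower bound lets $K$ grow at a fixed accuracy, and its hard operators are general affine contractions. Whether the additional structure of dynamic programming operators permits a better exponent remains open.

## A Proof of Lemma 3

The game is not a linear Gaussian model, because the noise in an answer depends on $r^*$. However, this dependence involves only $|r^*|$ and the inner products of $r^*$ with the player's queries. We show that $o(K)$ bits of advice suffice to predict these numbers accurately. With the advice fixed, the game is close to a linear Gaussian model in which success is exponentially unlikely.

The encoding uses the perceptron argument, as in the covering bounds of Zhang [23]. Taking a union bound over short descriptions is familiar from adaptive data analysis [11].

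Put
$$h=\kappa/\theta,\qquad\rho_s=\theta\lambda^{-s/K},\qquad M=\lceil\log K\rceil,\qquad\eta=K^{-1/4}.$$
By Lemma 2(b) and continuity, there is $\delta>0$ such that
$$m_h(u)\ge\theta\lambda^{-u}+4\delta\qquad\text{for }0\le u\le\tau.\tag{10}$$
Fix a basis satisfying Lemma 2(a) for these values of $h,\tau,\delta$. By conditioning on the player's random seed, we may take the player to be deterministic. All constants below depend only on $\kappa,\tau,\theta$, and $K$ is assumed large.

**Orthogonalized queries.** Suppose that step $s$ is among the first $M$ visits to $x_s$, and let $I_s=\{j\le s:x_j=x_s\}$. Choose $v_s$ by the Gram–Schmidt procedure, so that the vectors $v_j$, $j\in I_s$, are orthonormal and their span $L_s$ contains every $r_j$, $j\in I_s$. If $r_s$ supplies no new direction, choose one by a fixed rule. Define
$$\zeta_s=\xi(x_s)'v_s,\qquad q_s=v_s'r^*,$$
$$d_s=|r^*|^2-\sum_{j\in I_s}q_j^2,\qquad z_s=b(x_s)-\sqrt\kappa\,\phi(x_s)'r^*+\sum_{j\in I_s}q_j\zeta_j.\tag{11}$$
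Thus $d_s=\operatorname{dist}(r^*,L_s)^2$, and $-z_s$ is the inner product of $\xi(x_s)$ with the component of $r^*$ orthogonal to $L_s$. For visits after the $M$th, put $L_s=\{0\}$. Finally, let $L_N$ be the span of $\hat r$.

Write $d_s^-,z_s^-$ for the expressions (11) without the term $j=s$. Given $r^*$, the observations are adaptively chosen linear functionals of the independent Gaussian vectors $\xi(x)$. Conditionally on $r^*$ and all preceding observations, we therefore have
$$z_s^-\sim N(0,|r^*|^2)\ \text{ at a first visit},\qquad\text{and then}\qquad \zeta_s\sim N\Big(-\frac{q_sz_s^-}{d_s^-},\ 1-\frac{q_s^2}{d_s^-}\Big).\tag{12}$$
The second law applies at each of the first $M$ visits. The fractions are read as zero if $d_s^-=0$.

**Advice.** An advice string $A$ consists of:

1. a time $T\le N$;
2. a set of at most $N/M$ *marked* steps;
3. a list of at most $2\sqrt K$ *corrections*, each a step together with a sign.

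The number of advice strings is at most
$$(N+1)(2N+1)^{2\sqrt K}\sum_{i\le N/M}\binom Ni=e^{o(K)}.$$

Given $A$, we keep a *record* of steps $0,\dots,T-1$. At a marked step, we record $b(x_s)$ and the entire vector $\xi(x_s)$. Later visits to that state add nothing. All other steps are called *ordinary*, and at these we record $b(x_s)$ and $\zeta_s$.

At an ordinary step $s$, let $u_s$ be the sum of $\pm\eta v_j$ over the corrections at ordinary steps $j\le s$, and put $\hat q_s=v_s'u_s$. Define $\hat d_s,\hat z_s,\hat d_s^-,\hat z_s^-$ by replacing $q_j$ with $\hat q_j$, and $|r^*|^2$ with $1$, in (11).

The record is cut off before step $s$ in any of three cases:

- the step is marked and $x_s$ has already been visited;
- the step is ordinary and is visit number $M+1$ to $x_s$;
- the step is ordinary and $\hat d_s<\rho_s$.

The record before step $s$ determines all answers received by the player. It therefore determines $x_s,v_s,\hat q_s,\hat d_s$, and the decision to cut off. A complete record determines $L_T$.

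Let $\mathcal E_A$ be the event that the record is complete, that
$$\big||r^*|^2-1\big|\le\eta,\qquad\operatorname{dist}(r^*,L_T)^2\le\rho_T+\delta,\tag{13}$$
and that every ordinary step $s<T$ satisfies
$$|q_s-\hat q_s|\le\eta,\qquad d_s\ge\rho_s,\qquad|\zeta_s|,|z_s|\le\log^3K.\tag{14}$$
This event depends only on $r^*$ and the record.

**Lemma 4** *Outside an event of probability $o(1)$, the inequality $|\hat r-r^*|^2\le\rho_N$ implies that $\mathcal E_A$ occurs for some $A$.*

**Lemma 5** *There is $c>0$ such that $\Pr\{\mathcal E_A\}\le e^{-cK}$ for every $A$ and all large $K$.*

Together, these bound the probability in Lemma 3 by $o(1)+e^{o(K)}e^{-cK}$, which tends to zero. It remains to prove them.

### A.1 Proof of Lemma 4

With probability tending to one, $\big||r^*|^2-1\big|\le\eta$. On that event, the at most $2N$ variables in (12) have conditional variances at most $2$. With probability tending to one, each is therefore within $\log K$ of its conditional mean. Consider an outcome with these properties for which $|\hat r-r^*|^2\le\rho_N$.

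Call a state *heavy* if it is visited more than $M$ times in the whole run. Mark the first visit to each heavy state. There are at most $N/M$ such steps, and the ordinary steps are exactly the visits to the other states.

Among the ordinary steps and the index $N$, let $T$ be the first $s$ with
$$\operatorname{dist}(r^*,L_s)^2\le\rho_s+\delta.$$
The index $N$ qualifies, so $T$ exists and (13) holds. Every ordinary step $s<T$ has $d_s>\rho_s+\delta$.

To construct the corrections, start with $u=0$ and go through the ordinary steps $s<T$. As long as $|v_s'(r^*-u)|>\eta$, add $\pm\eta v_s$ to $u$, with the sign of $v_s'(r^*-u)$. Each correction decreases $|r^*-u|^2$ by more than $\eta^2$. There are thus at most $2/\eta^2=2\sqrt K$ corrections, and they ensure $|q_s-\hat q_s|\le\eta$. It follows that
$$|d_s-\hat d_s|=O(M\eta)<\delta,$$
so the record is not cut off.

Finally, let $\iota_s$ be the difference between $\zeta_s$ and its conditional mean in (12). Then
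$$z_s=\Big(1-\frac{q_s^2}{d_s^-}\Big)z_s^-+q_s\iota_s,\qquad q_s^2\le d_s^-\le2.$$
Over at most $M$ visits, this gives $|z_s^-|,|z_s|\le(1+\sqrt2M)\log K$. Since $d_s^-\ge\theta\lambda^{-\tau}$, we also have
$$|\zeta_s|\le\log K+\frac{|z_s^-|}{\sqrt{d_s^-}}=O(\log^2K).$$
Thus (14) holds. **qed**

### A.2 Proof of Lemma 5

Fix $A$, and let $P$ be the joint law of $r^*$ and the record. Define a second law $Q$ with the same prior on $r^*$, the same player, the same cutoff rule, and the same conditional laws at marked steps. At ordinary steps, replace (12) by
$$\hat z_s^-\sim N(0,1)\ \text{ at a first visit},\qquad\text{and then}\qquad\zeta_s\sim N\Big(-\frac{\hat q_s\hat z_s^-}{\hat d_s^-},\ 1-\frac{\hat q_s^2}{\hat d_s^-}\Big).\tag{15}$$
The first law specifies the distribution of $b(x_s)$. The cutoff rule makes every variance in (15) positive, so $Q$ is a probability law.

**Comparison of the laws.** Let $g_d$ be the density of $N(0,d)$. For $d>q^2$, the density of $N(-qz/d,\,1-q^2/d)$ at $\zeta$ is
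$$\frac{g_1(\zeta)\,g_{d-q^2}(z+q\zeta)}{g_d(z)}.$$
The conditional densities belonging to one state therefore telescope. Let $\mathcal L$ contain, for each state visited at an ordinary step, its last visit before $T$. On $\mathcal E_A$,
$$\frac{dP}{dQ}=\prod_{s\in\mathcal L}\frac{g_{d_s}(z_s)}{g_{\hat d_s}(\hat z_s)}.$$
On this event, $d_s$ and $\hat d_s$ are at least $\theta\lambda^{-\tau}$. By (13) and (14),
$$|d_s-\hat d_s|=O(M\eta),\qquad|z_s-\hat z_s|\le M\eta\log^3K,\qquad|z_s|\le\log^3K.$$
The logarithm of each factor is thus $O(\eta\log^7K)$. There are at most $N$ factors, so
$$P(\mathcal E_A)\le e^{O(K^{3/4}\log^7K)}\,Q(\mathcal E_A).\tag{16}$$

**The posterior under $Q$.** Each observation in (15) is an affine function of $r^*$ plus independent Gaussian noise, with coefficients and variance determined by the preceding record. At a marked step, $\xi(x_s)$ is independent of $r^*$ and the past, and $b(x_s)$ is an exact linear measurement of $r^*$.

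Given a complete record, $r^*$ is therefore Gaussian. By the telescoped likelihood, its law is obtained from a Gaussian with inverse covariance $KV$, where
$$V=I+\frac\kappa K\sum_{s\in\mathcal L}\frac{\phi(x_s)\phi(x_s)'}{\hat d_s},$$
by conditioning on at most $N/M$ linear equations. Its covariance $\Sigma$ satisfies $\Sigma\preceq V^{-1}/K\preceq I/K$, and $V^{-1}/K-\Sigma$ has rank at most $N/M$. Hence
$$\operatorname{tr}\Sigma\ge\frac1K\operatorname{tr}V^{-1}-\frac\tau M.$$

The states $x_s$, $s\in\mathcal L$, are distinct, and $\kappa/\hat d_s\le h\lambda^{s/K}$. Fill the remaining positions among $0,\dots,T-1$ with other distinct states. Then $V$ is bounded above by the matrix that Lemma 2(a) associates with this list. With (10), this gives
$$\frac1K\operatorname{tr}V^{-1}\ge m_h(T/K)-\delta\ge\rho_T+3\delta.$$
This step covers every adaptive choice of states, since Lemma 2(a) holds for all lists simultaneously.

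The subspace $L_T$ is determined by the record and has dimension at most $M$. For large $K$, it follows that
$$E_Q\big[\operatorname{dist}(r^*,L_T)^2\mid\text{record}\big]\ge\operatorname{tr}\Sigma-\frac MK\ge\rho_T+2\delta.$$
Distance to a subspace is 1-Lipschitz. By (G1), its conditional variance is at most $1/K$, so its conditional mean exceeds $\sqrt{\rho_T+\delta}$ by a positive constant. The tail bound in (G1), together with (13), now gives $Q(\mathcal E_A)\le2e^{-c'K}$ for some $c'>0$. The lemma follows from (16). **qed**
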